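# Learning to Maximize Gains From Trade with Many Buyers and Many Sellers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning, from samples, a dominant-strategy budget-balanced double auction whose gains from trade are within $\varepsilon$ of the best possible. Babaioff, Frey and Nisan solved this problem for one seller and two buyers with independent values, and asked about larger markets and richer classes of mechanisms. Our first result is that independence suffices for any number of buyers and sellers. The reason is that a bounded number of prices is always nearly optimal; the sample bound we obtain is distribution-free, but doubly exponential. Our second result is that $\tilde O(nm^2/\varepsilon^2)$ samples suffice, for $n$ agents of whom $m$ are on the smaller side, in two cases. The first is exact budget balance when traders cannot influence whom they trade with. The second is weak budget balance, with or without randomization. For deterministic mechanisms and bounded $m$, this bound is tight up to logarithmic factors.

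## 1 Introduction

An operator of a two-sided market who must respect incentives, and who cannot subsidize trade, has to give up some of the gains from trade (GFT) [MS83]. Which trades are best given up depends on the distribution of the values, and the operator usually knows this distribution only through past data. We ask how much data is needed to do almost as well as with full knowledge.

The market has $k$ buyers who each want one unit of a good, and $\ell$ sellers who each own one unit. We write $n=k+\ell$ and $m=\min\{k,\ell\}$. Values lie in $[0,1]$ and are drawn from an unknown distribution $\mathbf V$. Following Babaioff, Frey and Nisan [BFN24], we begin with the following class.

**Definition 1.1.** A mechanism is *simple* if it is deterministic, dominant-strategy incentive compatible (DSIC) and ex-post individually rational (IR), agents who do not trade neither pay nor receive money, and every trading buyer pays exactly what his seller receives. Different pairs may trade at different prices.

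For a class $\mathcal C$ of mechanisms, $\mathrm{OPT}_{\mathcal C}(\mathbf V)$ is the supremum of the expected GFT over $\mathcal C$. Throughout, $\varepsilon,\delta\in(0,1)$.

### Starting point: one seller and two buyers

For correlated values, [BFN24] proved that no finite number of samples suffices once the market is larger than one seller and one buyer. Their main positive result (Theorem 4 there) is a polynomial learning algorithm for one seller and two buyers with independent values. It rests on describing the optimal mechanism by two monotone functions of one variable.

They left two directions open. One is to allow more agents, ultimately $k$ buyers and $\ell$ sellers. The other is to allow more mechanisms, such as weakly budget-balanced or randomized ones. We make progress in both.

### Beyond one seller: independence always suffices

**Theorem 1.** *For all $k$ and $\ell$ there is an algorithm that takes*
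$$\exp\Big(\exp\Big(O\Big(\frac{nm\log n}{\varepsilon}\Big)\Big)\Big)\cdot\log\frac2\delta$$
*samples from an arbitrary product distribution $\mathbf V$ on $[0,1]^n$ and outputs a simple mechanism. With probability at least $1-\delta$, its expected GFT is at least $\mathrm{OPT}_{\rm simple}(\mathbf V)-\varepsilon$.*

Thus the contrast between correlated and independent values holds in every market beyond bilateral trade.

With several trades, the report of one trader can change the prices and partners of the others, and we know of no description of the optimal mechanism. We show instead that *every* simple mechanism can be compressed. Call a simple mechanism *$J$-step* if there is a set $T\subseteq[0,1]$ of at most $J$ points that contains all of its prices, and the outcome depends only on how each reported value compares ($<$, $=$ or $>$) with each point of $T$.

**Theorem 2.** *Let $J(\varepsilon)=K_0^{\,n^L}$, where $K_0=\lceil 12nm/\varepsilon\rceil$ and $L=\lceil 2nm/\varepsilon\rceil$. For every product distribution $\mathbf V$ and every simple mechanism $M$, some $J(\varepsilon)$-step simple mechanism has expected GFT at least $\mathrm{GFT}(M,\mathbf V)-\varepsilon$.*

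The difficulty is that rounding reports pulls the critical values of a buyer and his seller apart, which destroys exact budget balance. We round in favor of trade and keep the original prices. An agent whose rounded report accepts a price that he would reject then *vetoes* that price for the whole market. This restores all the constraints.

Used naively, vetoes cancel too much. In a second-price auction the price sits at the rounded report of the runner-up, who would nearly always veto it. We therefore let an agent veto only prices that he could himself be offered, and show that on a random grid of a suitable scale such vetoes are rare.

### Polynomially many samples

We obtain much better bounds for three neighboring classes.

* A *fixed-partner* mechanism is a simple mechanism in which a trader cannot change his partner by changing his report while still trading. Away from ties, the mechanisms learned in [BFN24] have this property.
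* A *weak* mechanism is like a simple one, except that the buyers' total payment need only be at least the sellers' total receipts.
* A *randomized weak* mechanism is DSIC, IR and free of deficit at every profile, in expectation over its own coins.

**Theorem 3.** *Let $\mathcal C$ be any of these three classes. For all $k$ and $\ell$ there is an algorithm that takes*
$$O\Big(\frac{nm^2}{\varepsilon^2}\,\log^2\frac n\varepsilon\,\log\frac2\delta\Big)$$
*samples from an arbitrary product distribution $\mathbf V$ on $[0,1]^n$ and outputs a mechanism in $\mathcal C$. With probability at least $1-\delta$, its expected GFT is at least $\mathrm{OPT}_{\mathcal C}(\mathbf V)-\varepsilon$. For randomized weak mechanisms the algorithm runs in polynomial time for every fixed $n$.*

The last two benchmarks are at least $\mathrm{OPT}_{\rm simple}$. Learning weak mechanisms was left open in [BFN24] even for one seller and two buyers.

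The proof does not use uniform convergence. We optimize over one sample and let the resulting mechanism overfit. We then use a second sample to translate real reports into inputs that are distributed almost like draws from the first.

With several trades, strong budget balance can also be read more liberally, as requiring only that all payments sum to zero. We call such mechanisms *pooled*; for $m=1$ they are exactly the simple ones. We can compete with them too, if the market may keep an arbitrarily small commission.

**Theorem 4.** *For every $\eta\in(0,1)$ there is an algorithm that takes $\mathrm{poly}(n,1/\varepsilon,1/\eta,\log(1/\delta))$ samples from a product distribution $\mathbf V$ and outputs a weak mechanism that keeps at most $\eta$ per trader at every profile. With probability at least $1-\delta$, its expected GFT is at least $\mathrm{OPT}_{\rm pooled}(\mathbf V)-\varepsilon$.*

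Finally, for the two deterministic classes, Theorem 3 is tight up to logarithmic factors when $m$ is bounded.

**Theorem 5.** *Fix any $k,\ell$ and $\varepsilon\le 1/4000$. Suppose that for every product distribution $\mathbf V$, an algorithm outputs with probability at least $3/4$ a weak mechanism with expected GFT at least $\mathrm{OPT}_{\text{fixed-partner}}(\mathbf V)-\varepsilon$. Then it uses $\Omega(n/\varepsilon^2)$ samples.*

### Open Problems

We do not know whether polynomially many samples suffice for the full class of simple mechanisms. They would if fixed-partner mechanisms were always optimal among simple ones. We also do not know whether Theorem 4 holds with $\eta=0$ for any finite number of samples.

Our learners for the deterministic classes use exhaustive search, so for one seller and two buyers the algorithm of [BFN24] is faster. Efficient optimization over deterministic mechanisms with several buyers and several sellers remains open.

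### 1.1 Additional related work

Most work on learning trade mechanisms concerns bilateral trade. This includes learning prices online [CCC+21], maximizing profit over DSIC mechanisms [DDFS25], and learning the Bayesian second-best mechanism [SLW26]. Castiglioni, Lunghi and Marchesi [CLM26] learn fixed prices in small markets where trade requires everyone's consent. Babaioff, Nisan and Shaulker [BNS26] show that randomized weak mechanisms can greatly outperform strongly balanced ones already in bilateral trade, so the last benchmark in Theorem 3 can be strictly above $\mathrm{OPT}_{\rm simple}$. The prior-free double auctions of [McA92, SHA16] give up at most one trade, which can cost a constant. The pairwise budget balance of Definition 1.1 is the direct-trade strong budget balance of [CGK+20].

Several of our tools are borrowed. Rounding to randomly chosen representatives was used for revenue by Gonczarowski and Nisan [GN17]. Rounding against the bidders to protect revenue is standard [DHP16], and [SLW26] use it to preserve an ex-ante budget constraint. Replacing a report by a surrogate according to its rank among samples is due to Hartline, Kleinberg and Malekian [HKM11] and Hartline and Taggart [HT19]. Shifting empirical quantiles by a variance-dependent amount, and bounding the effect through an information distance, follows Guo, Huang and Zhang [GHZ19]; see also [GHTZ21]. We are not aware of an earlier use of the veto construction.

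## 2 Model and Notation

To treat both sides alike, let the *type* of agent $i$ with value $v_i$ be $x_i=v_i$ for a buyer and $x_i=1-v_i$ for a seller. For a price $p$, let $p^{(i)}=p$ for a buyer and $p^{(i)}=1-p$ for a seller. Trading at price $p$ then gives agent $i$ utility $x_i-p^{(i)}$. We regard $\mathbf V=V_1\times\dots\times V_n$ as a distribution over types.

Let $F_i$ be the distribution function of $V_i$, and let $F_i^-(x)=V_i([0,x))$. Its quantile function is $Q_i(z)=\min\{x:F_i(x)\ge z\}$ for $z\in(0,1]$. We set $Q_i(0)=0$, and $Q_i(z)=1$ for $z>1$. For all $x\in[0,1]$ and $z\ge0$,
$$z\le F_i(x)\Rightarrow Q_i(z)\le x,\qquad z>F_i^-(x)\Rightarrow Q_i(z)\ge x,\qquad 0<z<F_i^-(x)\Rightarrow Q_i(z)<x. \tag{1}$$

### 2.1 Mechanisms and Gains From Trade

A mechanism is defined on a *domain* $R=R_1\times\dots\times R_n$, which is either $[0,1]^n$ or a finite subset of it. Unless stated otherwise the domain is $[0,1]^n$, and all mechanisms are Borel measurable.

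At a profile $x\in R$, the mechanism chooses a possibly random set of traders with equally many buyers and sellers, together with payments. Let $X_i(x)$ be the probability that $i$ trades. Let $c_i(x)$ be the expected payment if $i$ is a buyer, and $X_i(x)$ minus the expected receipt if $i$ is a seller. Truthful utilities and the gains from trade are
$$u_i(x)=x_iX_i(x)-c_i(x),\qquad \mathrm{GFT}(M,x)=\sum_i\big(x_i-\tfrac12\big)X_i(x).$$
We write $\mathrm{GFT}(M,\mathbf V)$ for the expectation over $x\sim\mathbf V$. The *surplus* $\mathrm{GFT}(M,x)-\sum_iu_i(x)$ is the money kept by the mechanism.

### 2.2 Classes of Mechanisms

A mechanism is *DSIC* if $u_i(x)\ge x_iX_i(a,x_{-i})-c_i(a,x_{-i})$ for all $i$, $x\in R$ and $a\in R_i$. It is *IR* if $u_i(x)\ge0$ always. The five classes form a decreasing chain.

1. *Randomized weak:* DSIC and IR, with nonnegative surplus at every profile.
2. *Weak:* in addition deterministic, with no payments to or from non-traders. The amount that a trader pays or receives is his *price*.
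3. *Pooled:* in addition the surplus is always zero.
4. *Simple:* in addition the mechanism splits the traders into buyer–seller pairs, called *trades*, whose two members have the same price.
5. *Fixed-partner:* in addition, for all $i$ and $x_{-i}$, agent $i$ has the same partner at all reports with which he trades.

Each class is closed under restricting the domain. In each class $0\le\mathrm{GFT}(M,x)\le m$. By IR, the prices of a simple mechanism lie in $[0,1]$.

Confining reports to $[0,1]$ is only a convenience in Theorems 1–3. To allow larger reports, truncate buyers' values at $1$ and cancel all trade if a seller reports a value above $1$.

## 3 Rounding the Reports

We use the standard characterization of deterministic truthful mechanisms [Mye81].

**Lemma 3.1 (Offers).** *A deterministic mechanism with no payments for non-traders is DSIC and IR if and only if, for all $i$ and $x_{-i}$, either $i$ trades at no report, or there is a price $p$, his* offer, *such that:*

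1. *whenever $i$ trades, his price is $p$ and $x_i\ge p^{(i)}$;*
2. *$i$ trades whenever $x_i>p^{(i)}$.*

*Proof.* If two trading reports had different prices, the type with the worse price would deviate. The inequality in (1) is IR, and a type violating (2) would deviate to a trading report. Conversely, under these conditions the truth gives utility $\max\{0,x_i-p^{(i)}\}$, and no report gives more. ∎

A *rounding* to a finite domain $R$ is a tuple $r$ of non-decreasing maps $r_i:[0,1]\to R_i$. It is *upward* if $r_i(y)\ge y$ for all $i$ and $y$, and *downward* if $r_i(y)\le y$ for all $i$ and $y$. We write $r(x)=(r_i(x_i))_i$. We now give three ways of using a rounding to extend a mechanism from $R$ to $[0,1]^n$.

### 3.1 Upward Roundings

**Definition 3.2 (Veto mechanism).** Let $M$ be simple on a finite domain $R$, and let $r$ be an upward rounding to $R$. Let $P_j$ be the set of prices at which $j$ trades at some profile of $R$. Agent $j$ with report $x_j$ *vetoes* the price $p$ if
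$$p\in P_j\quad\text{and}\quad x_j<p^{(j)}\le r_j(x_j).$$
The mechanism $M^r$ runs $M$ on $r(x)$ and cancels every trade whose price is vetoed by some agent, whether or not that agent is part of the trade.

**Lemma 3.3.** *The mechanism $M^r$ is simple.*

*Proof.* Only whole trades are cancelled, so it suffices to check the conditions of Lemma 3.1. Fix $i$ and $x_{-i}$. If $M$ makes no offer to $i$ at $r_{-i}(x_{-i})$, or if another agent vetoes the offer, then $i$ never trades.

Otherwise let $p\in P_i$ be the offer. If $x_i>p^{(i)}$, then $r_i(x_i)>p^{(i)}$ and $i$ does not veto $p$, so he trades. If $i$ trades, then his price is $p$, we have $r_i(x_i)\ge p^{(i)}$, and he does not veto $p$. Hence $x_i\ge p^{(i)}$. ∎

In general it is not enough to cancel only the trade of the unwilling agent, since his partner might misreport in order to be matched with someone else. With fixed partners this cannot happen.

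**Lemma 3.4.** *Let $M$ be a fixed-partner mechanism on a finite domain $R$, and let $r$ be an upward rounding to $R$. Run $M$ on $r(x)$, and cancel a trade at price $p$ if one of its two members has $x_j<p^{(j)}$. The result is a fixed-partner mechanism.*

*Proof.* Fix $i$ and $x_{-i}$ for which $M$ makes $i$ an offer. This fixes the offer $p$ and the partner $j$. If $x_j<p^{(j)}$, then $i$ never trades. Otherwise he trades whenever $x_i>p^{(i)}$, and he trades only with $j$, at price $p$, and when $x_i\ge p^{(i)}$. Apply Lemma 3.1. ∎

### 3.2 Downward Roundings

**Lemma 3.5.** *Let $M$ be a randomized weak mechanism on a finite domain $R$, and let $r$ be a downward rounding to $R$. Let $M'$ choose the traders at $x$ as $M$ does at $r(x)$, with payments that give the utilities*
$$u_i'(x)=\int_0^{x_i}X_i\big(r_i(y),r_{-i}(x_{-i})\big)\,dy.$$
*Then $M'$ is randomized weak, and it is weak if $M$ is. Moreover, $\mathrm{GFT}(M',x)\ge\mathrm{GFT}(M,r(x))$.*

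*Proof.* Since $M$ is DSIC, $X_i$ is non-decreasing in the report of $i$, and it remains so after rounding. The payments are Myerson's, so $M'$ is DSIC and IR, and an agent who trades with probability zero pays nothing.

It remains to check the budget. Fix $x$ and $i$, put $a=r(x)$, and suppress $a_{-i}$. The function
$$\Phi(y)=\max\Big\{0,\ \max_{b\in R_i}\big(yX_i(b)-c_i(b)\big)\Big\}$$
is convex and nonnegative. At each $b\in R_i$ it equals $u_i(b)$ and has subgradient $X_i(b)$. Since $r_i(y)\le y$, its right derivative at $y$ is at least $X_i(r_i(y))$. Splitting the integral at $a_i$ gives
$$u_i'(x)\le\Phi(a_i)-\Phi(0)+(x_i-a_i)X_i(a)\le u_i(a)+(x_i-a_i)X_i(a).$$
Summing over $i$, and using that $M$ has no deficit at $a$,
$$\sum_iu_i'(x)\le \mathrm{GFT}(M,a)+\sum_i(x_i-a_i)X_i(a)=\mathrm{GFT}(M',x).$$
The last equality also proves the claim about the GFT. ∎

## 4 Simple Mechanisms with Few Prices under Independence

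We round each agent up to a randomly shifted grid of spacing $1/K$ in quantile space. Agent $j$ can then veto a price only if its quantile is at most $1/K$ below his rounded quantile.

We split this range in two. Agent $j$ has only $O(K^{n-1})$ possible offers, and they do not depend on his own grid. It is therefore unlikely that any of them is within $K^{-n}$ of his rounded quantile. For distances between $K^{-n}$ and $1/K$, we choose $K$ so that $M$ rarely trades at such a distance.

### 4.1 Proof of Theorem 2

**Step 1: choosing the scale.** Let $K_t=K_0^{\,n^t}$, so that $K_{t+1}=K_t^n$. For $z\in(0,\infty)^n$ write $Q(z)=(Q_i(z_i))_i$. Let $Y_t(z)\in[0,m]$ be the number of trades of $M$ at $Q(z)$ whose price $p$ satisfies
$$\frac1{K_{t+1}}<z_j-F_j^-(p^{(j)})\le\frac1{K_t}\qquad\text{for some agent }j.$$
These intervals are disjoint, so each trade is counted for at most $n$ values of $t$. Hence $\sum_tY_t(z)\le nm$. There is therefore $t\in\{0,\dots,L-1\}$ with $\mathbb E[Y_t(z)]\le\varepsilon/2$ for $z$ uniform on $(0,1]^n$. Fix this $t$, and let $K=K_t$.

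**Step 2: the random rounding.** For each $i$ draw $\xi_i$ and $\sigma_i$ independently and uniformly from $(0,1)$. Define
$$q_i(y)=F_i^-(y)+\xi_i\big(F_i(y)-F_i^-(y)\big),\qquad \Lambda_i=\Big\{\frac{h+\sigma_i}K: h=0,\dots,K\Big\}.$$
Let $w_i(y)$ be the least point of $\Lambda_i$ strictly above $q_i(y)$. Set $r_i=Q_i\circ w_i$ and $R_i=Q_i(\Lambda_i)$. The maps $r_i$ are non-decreasing, and $r$ is upward by (1). Restrict $M$ to $R$ and form $M^r$, which is simple by Lemma 3.3.

The largest point of $\Lambda_j$ exceeds $1$, so $1\in R_j$. By Lemma 3.1, $P_j$ is the set of prices at which $j$ trades at the profiles $(1,a_{-j})$ with $a_{-j}\in R_{-j}$. Since $K\ge n$,
$$P_j\text{ depends only on }\sigma_{-j},\qquad |P_j|\le(K+1)^{n-1}\le3K^{n-1}. \tag{2}$$

The outcome of $M^r$ is determined by comparing the reports with the prices in $\bigcup_jP_j$ and with the at most $K$ jump points of each $r_j$. These are at most $3nK^{n-1}+nK\le K^n\le J(\varepsilon)$ points. So $M^r$ is always $J(\varepsilon)$-step.

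**Step 3: the rounded profile.** Draw $x\sim\mathbf V$, and abbreviate $q_i=q_i(x_i)$ and $w_i=w_i(x_i)$. All expectations below are over $x$, $\xi$ and $\sigma$.

The variable $q_i$ is uniform on $[0,1]$. The difference $w_i-q_i$ is uniform on $(0,1/K]$ and independent of $q_i$. Hence $w_i$ has density at most $1$, and its density equals $1$ on $[1/K,1]$. As $\mathbf V$ is a product distribution, the $w_i$ are independent. So $w$ is within total variation distance $n/K$ of the uniform distribution on $(0,1]^n$. Since $r(x)=Q(w)$,
$$\mathbb E[\mathrm{GFT}(M,r(x))]\ge\mathrm{GFT}(M,\mathbf V)-\frac{nm}K,\qquad \mathbb E[Y_t(w)]\le\frac\varepsilon2+\frac{nm}K. \tag{3}$$
In addition,
$$\mathbb E[r_i(x_i)-x_i]\le\int_0^1\big(Q_i(z+1/K)-Q_i(z)\big)\,dz\le\frac1K. \tag{4}$$

**Step 4: the cancelled trades.** Let $B$ be the event that
$$0\le w_j-F_j^-(p^{(j)})\le K^{-n}\qquad\text{for some }j\text{ and some }p\in P_j.$$
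By (2), $P_j$ is independent of $w_j$, whose density is at most $1$. Therefore $\Pr[B]\le n\cdot3K^{n-1}\cdot K^{-n}=3n/K$.

Suppose that $j$ vetoes the price $p$ of a trade. From $x_j<p^{(j)}$ we get $q_j\le F_j(x_j)\le F_j^-(p^{(j)})$. From $Q_j(w_j)\ge p^{(j)}$ and (1) we get $w_j\ge F_j^-(p^{(j)})$. Hence
$$0\le w_j-F_j^-(p^{(j)})\le w_j-q_j\le 1/K.$$
Unless $B$ occurs, this trade is counted by $Y_t(w)$. So at most $Y_t(w)+m\mathbf 1_B$ trades are cancelled.

**Step 5: summing the losses.** Each trade gains at most $1$, so
$$\mathrm{GFT}(M^r,x)\ge\mathrm{GFT}(M,r(x))-Y_t(w)-m\mathbf 1_B-\sum_i\big(r_i(x_i)-x_i\big).$$
By (3), (4) and the bound on $\Pr[B]$, the right side has expectation at least
$$\mathrm{GFT}(M,\mathbf V)-\frac\varepsilon2-\frac{6nm}K\ \ge\ \mathrm{GFT}(M,\mathbf V)-\varepsilon.$$
Some fixed choice of $\xi$ and $\sigma$ does at least this well. ∎

## 5 Learning Simple Mechanisms under Independence

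Given $N$ samples, let $\hat V_i$ be the empirical distribution of the type of agent $i$. Let $\hat F_i$ and $\hat Q_i$ be its distribution and quantile functions, and let $\hat{\mathbf V}=\hat V_1\times\dots\times\hat V_n$.

**Lemma 5.1.** *Let $J\ge1$. If $\sup_y|\hat F_i(y)-F_i(y)|\le\gamma$ for all $i$, then every $J$-step simple mechanism $M$ satisfies*
$$|\mathrm{GFT}(M,\mathbf V)-\mathrm{GFT}(M,\hat{\mathbf V})|\le3nmJ\gamma.$$

*Proof.* Fix $x_{-i}$. As a function of $x_i$, the GFT takes values in $[0,m]$. It is affine with slope $0$ or $1$ on each of at most $2J+1$ intervals, counting single points as intervals. Its total variation is thus at most $2Jm+1\le3mJ$.

Such a function is a constant plus a signed mixture of indicators of half-lines, of total weight at most $3mJ$. Its expectations under $V_i$ and $\hat V_i$ therefore differ by at most $3mJ\gamma$. Now replace the $n$ marginals one at a time. ∎

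*Proof of Theorem 1.* Let $J=J(\varepsilon/2)$ and $\gamma=\varepsilon/(12nmJ)$. Draw $N=\lceil\ln(2n/\delta)/(2\gamma^2)\rceil$ samples, and output a $J$-step simple mechanism that maximizes the GFT on $\hat{\mathbf V}$.

This is a finite search. A $J$-step mechanism is given by the set $T$ and a finite table. Whether it is simple, and its GFT on $\hat{\mathbf V}$, depend only on the table and on the order of $T$ relative to $0$, $1$ and the sampled values.

The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that $\Pr[\sup_y|\hat F_i(y)-F_i(y)|>\gamma]\le2e^{-2N\gamma^2}$. So with probability at least $1-\delta$, Lemma 5.1 bounds all estimation errors by $\varepsilon/4$. The output is then within $\varepsilon/2$ of every $J$-step simple mechanism, and by Theorem 2 it is within $\varepsilon$ of $\mathrm{OPT}_{\rm simple}(\mathbf V)$. Finally, $\ln\ln J=O(nm\log n/\varepsilon)$. ∎

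## 6 Learning from Polynomially Many Samples

### 6.1 Rounding by Rank

Take two independent samples, each of $N$ profiles. The first defines $\hat{\mathbf V}$ and a finite domain $R$, where $R_i$ consists of $0$, $1$ and the sampled types of agent $i$.

Let $y_{i1},\dots,y_{iN}$ be the types of $i$ in the second sample. Draw labels $\xi_{i0},\xi_{i1},\dots,\xi_{iN},\sigma_i$ independently and uniformly from $(0,1)$. Comparing pairs lexicographically, define the *rank* of a report $y$ by
$$\rho_i(y)=\frac{|\{h\in[N]:(y_{ih},\xi_{ih})<(y,\xi_{i0})\}|+\sigma_i}{N+1}.$$
The labels are drawn once by the learner, so they do not make the learned mechanism randomized.

We map a report to the type of about the same rank in the first sample, with a small shift that fixes the direction of the rounding. Let
$$\theta(z)=\arcsin\sqrt z,\qquad \Delta=\frac{2\sqrt{\ln(4nN^2)}+5}{\sqrt N},$$
and assume that $N\ge n$ and $\Delta\le1$. Let $S(\varphi)=\sin^2\varphi$ on $[0,\pi/2]$, with $S(\varphi)=0$ for $\varphi<0$ and $S(\varphi)=2$ for $\varphi>\pi/2$. Define two roundings to $R$ by
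$$r_i^\pm(y)=\hat Q_i\Big(S\big(\theta(\rho_i(y))\pm\Delta\big)\Big).$$

**Lemma 6.1.** *There are events $\mathcal E\subseteq\mathcal E_1$, with $\mathcal E_1$ determined by the first sample and $\Pr[\mathcal E]\ge1-1/N$, such that the following hold. In (b) and (c) the first sample is fixed, and probabilities are over the second sample, the labels and a fresh $x\sim\mathbf V$.*

*(a) On $\mathcal E$, the rounding $r^-$ is downward and $r^+$ is upward.*

*(b) The laws of $r^+(x)$ and $r^-(x)$ are each within total variation distance $\alpha=\Delta\sqrt{2n\ln(4/\Delta)}$ of $\hat{\mathbf V}$.*

*(c) On $\mathcal E_1$, for every interval $H$ of the form $[a,1]$ or $(a,1]$,*
$$\Pr[r_i^+(x_i)\in H]-V_i(H)\le4\Delta\sqrt{\Pr[r_i^+(x_i)\in H]}.$$
*The same holds for $r_i^-$ and intervals $H=[0,a)$.*

The proof is in Appendix A. Part (b) is what makes overfitting harmless. It applies to any bounded function chosen after seeing the first sample, in particular to the GFT of the empirically optimal mechanism.

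### 6.2 Proof of Theorem 3

> **Algorithm 1 (One round of learning for a class $\mathcal C$).**
>
> **Step 1.** Draw the two samples and the labels. Construct $\hat{\mathbf V}$, $R$ and $r^\pm$.
>
> **Step 2.** Using only the first sample, find a mechanism $\hat M\in\mathcal C$ on the domain $R$ that maximizes the GFT on $\hat{\mathbf V}$.
>
> **Step 3.** For the two weak classes, extend $\hat M$ by Lemma 3.5 using $r^-$. For the fixed-partner class, extend it by Lemma 3.4 using $r^+$. If the rounding does not have the required direction, take the mechanism that never trades. Return the result $M'$.

The output always lies in $\mathcal C$. For the deterministic classes, Step 2 enumerates the finitely many ways to choose traders and pairs on $R$, and checks by linear programming whether suitable prices exist.

For the randomized class, Step 2 is a single linear program. Its variables are the probability of each set of traders and the numbers $c_i$, at each of at most $(N+2)^n$ profiles. Its size is polynomial for fixed $n$. (We count drawing a label and evaluating $S$ or $\theta$ as single operations.)

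**Lemma 6.2.** $\ \mathbb E[\mathrm{GFT}(M',\mathbf V)]\ge\mathrm{OPT}_{\mathcal C}(\mathbf V)-O\big(m\sqrt{n/N}\,\log(nN)\big)$.

*Proof.* Since $\mathbf V$ is a product distribution, a profile drawn from $\hat{\mathbf V}$ has unconditional law $\mathbf V$. So $\mathbb E[\mathrm{GFT}(M,\hat{\mathbf V})]=\mathrm{GFT}(M,\mathbf V)$ for every fixed $M\in\mathcal C$. The restriction of $M$ to $R$ is a candidate in Step 2, and hence $\mathbb E[\mathrm{GFT}(\hat M,\hat{\mathbf V})]\ge\mathrm{OPT}_{\mathcal C}(\mathbf V)$. By Lemma 6.1(b),
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{GFT}(\hat M,r^\pm(x))\big]\ge\mathrm{OPT}_{\mathcal C}(\mathbf V)-m\alpha-\frac mN. \tag{5}$$
Note that $\alpha=O(\sqrt{n/N}\log(nN))$ and that the GFT of $M'$ is never negative. For the weak classes the claim now follows from Lemmas 3.5 and 6.1(a).

For the fixed-partner class write $a=r^+(x)$. Suppose that $\hat M$ offers agent $i$ the price $p$ at $a_{-i}$, and let $\tau=p^{(i)}$. Let $H_i=[\tau,1]$ if $\tau\in R_i$ and $i$ trades with the report $\tau$, and let $H_i=(\tau,1]$ otherwise. Then $i$ trades in $\hat M$ at $a$ exactly when $a_i\in H_i$. Put
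$$\phi_i(y)=\mathbf 1[y\in H_i]+\max\{0,y-\tau\},\qquad \lambda_i=\phi_i(a_i)-\phi_i(x_i)\in[-2,2].$$
If $i$ has no offer, put $\lambda_i=0$. On $\mathcal E$ all the $\lambda_i$ are nonnegative, and we claim that
$$\mathrm{GFT}(M',x)\ge\mathrm{GFT}(\hat M,a)-\sum_i\lambda_i. \tag{6}$$
Consider a trade of $\hat M$ at $a$ between agents $i$ and $j$. If $x_i\in H_i$ and $x_j\in H_j$, the trade survives, and its gain drops by exactly $\lambda_i+\lambda_j$. Otherwise $\lambda_i+\lambda_j\ge1$, while the gain drops by at most $1$. This proves (6).

Now fix a first sample in $\mathcal E_1$, and condition on $a_{-i}$. This determines $\phi_i$ and does not change the law of $(x_i,a_i)$. The function $\phi_i$ is a mixture, of total weight at most $2$, of indicators of intervals $[b,1]$ or $(b,1]$ contained in $H_i$. By Lemma 6.1(c),
$$\mathbb E[\lambda_i\mid a_{-i}]\le8\Delta\sqrt{\Pr[a_i\in H_i\mid a_{-i}]}.$$
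Let $\pi_i$ be the probability that $i$ trades in $\hat M$ at $a$, so that $\sum_i\pi_i\le2m$. By the Jensen and Cauchy–Schwarz inequalities,
$$\sum_i\mathbb E[\lambda_i]\le8\Delta\sum_i\sqrt{\pi_i}\le8\Delta\sqrt{2nm}.$$
Averaging over the first sample, and using $\Pr[\mathcal E_1\setminus\mathcal E]\le1/N$, we get
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_i\lambda_i\Big]\le8\Delta\sqrt{2nm}+\frac{2n}N.$$
Together with (5) and (6), this proves the lemma. ∎

*Proof of Theorem 3.* Choose $N=O(nm^2\varepsilon^{-2}\log^2(n/\varepsilon))$ so that the expected loss in Lemma 6.2 is at most $\varepsilon/4$. The loss is nonnegative because $M'\in\mathcal C$. By Markov's inequality it is at most $\varepsilon/2$ with probability at least $1/2$.

Run $\lceil\log_2(2/\delta)\rceil$ independent rounds. With probability at least $1-\delta/2$, one of them loses at most $\varepsilon/2$. By Hoeffding's inequality, $O(m^2\varepsilon^{-2}\log(2/\delta))$ fresh samples estimate the GFT of all the outputs to within $\varepsilon/4$, with probability at least $1-\delta/2$. Return the output with the highest estimate. ∎

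### 6.3 Proof of Theorem 4

Add the multiples of $\eta$ in $[0,1]$ to each $R_i$. Let $\hat M$ be a pooled mechanism on $R$ that maximizes the GFT on $\hat{\mathbf V}$. Then (5) holds for the pooled class, with the same proof.

If $r^-$ is not downward, output the mechanism that never trades. Otherwise let
$$r_i(y)=\max\{r_i^-(y),\ \eta\lfloor y/\eta\rfloor\},\qquad\text{so that}\qquad y-\eta<r_i(y)\le y.$$
The output $M'$ chooses the traders of $\hat M$ at $r(x)$.

To set the prices, let $p$ be the offer of $\hat M$ to a trader $i$, and let $\tau=p^{(i)}$. If $\tau<0$, then $i$ trades at every report, and we keep his price. Otherwise we set $c_i$ to be the infimum of the reports with which $i$ trades in $M'$. By the bounds on $r_i$, this lies in $[\tau,\tau+\eta]$. By Lemma 3.1, $M'$ is DSIC and IR. Since $\hat M$ has zero surplus, $M'$ keeps between $0$ and $\eta$ per trader. Also $\mathrm{GFT}(M',x)\ge\mathrm{GFT}(\hat M,r(x))$.

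If $r_i(x_i)\ne r_i^-(x_i)$, then $r_i^-(x_i)<b\le x_i$ for one of the at most $1/\eta$ positive multiples $b\le 1$ of $\eta$. On $\mathcal E$, the indicator of this event equals $\mathbf 1[r_i^-(x_i)<b]-\mathbf 1[x_i<b]$. By Lemma 6.1(c), the event occurs together with $\mathcal E$ with probability at most $4\Delta+1/N$. Hence (5) gives
$$\mathbb E[\mathrm{GFT}(M',\mathbf V)]\ge\mathrm{OPT}_{\rm pooled}(\mathbf V)-m\alpha-\frac mN-\frac{nm}\eta\Big(4\Delta+\frac1N\Big).$$
The loss is at most $\varepsilon/4$ for some $N=\tilde O(n^2m^2/(\varepsilon\eta)^2)$.

As the GFT lies in $[0,m]$, one round achieves at least $\mathrm{OPT}_{\rm pooled}(\mathbf V)-\varepsilon/2$ with probability at least $\varepsilon/(4m)$. Run $\lceil(4m/\varepsilon)\ln(2/\delta)\rceil$ rounds, and select among them with fresh samples as before. ∎

## 7 A Lower Bound

We build an instance in which each buyer is rarely interested in the good. For each buyer, the learner must decide whether a low or a high price is slightly better. In this section we work with values rather than types.

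*Proof of Theorem 5.* Replacing each value $v$ by $1-v$ exchanges the two sides of the market, so we may assume $k\ge n/2$. Let $\gamma=1/(4k)$ and $\beta=2000\varepsilon\le1/2$. For $s\in\{-1,1\}^k$ define $\mathbf V^s$ as follows.

* The first seller has value $0.1$ or $0.3$, each with probability $1/2$. All other sellers have value $1$.
* Buyer $i$ has value $0.2$ with probability $\gamma$, value $0.4$ with probability $\gamma(1-s_i\beta)$, and value $0$ otherwise.

Let $M$ be a weak mechanism. Its GFT is never negative, so on the support of $\mathbf V^s$ only the first seller can trade.

Let $A$ be the set of buyer profiles $b\in\{0,0.2\}^k$ at which $M$ trades when this seller has value $0.1$. For $b\in A$, let $i(b)$ be the trading buyer, whose value must be $0.2$. Let $b^+$ be $b$ with his value raised to $0.4$. At $(b^+,0.1)$ he still trades and pays at most $0.2$. So the seller's offer at $b^+$ is at most $0.2$, and there is no trade at $(b^+,0.3)$.

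The map $b\mapsto b^+$ is injective, and $\Pr[b^+]=(1-s_{i(b)}\beta)\Pr[b]$. Let $G_s$ be the expected gain from selling to a buyer of value $0.4$ whenever there is one. Then
$$\mathrm{GFT}(M,\mathbf V^s)\le G_s+0.05\sum_{b\in A}\big(\Pr[b]-\Pr[b^+]\big)=G_s+0.05\,\beta\sum_{b\in A}s_{i(b)}\Pr[b]. \tag{7}$$

Now consider the following mechanism. It selects the first buyer with value at least $0.35$. If there is none, it selects the first buyer with $s_i=1$ and value at least $0.15$, if any. The selected buyer's critical value is offered as the price to the first seller. This is a fixed-partner mechanism. It satisfies (7) with equality, and it maximizes the contribution of every $b$ to the last sum.

Let $e_i$ be the buyer profile in which $i$ has value $0.2$ and the others have value $0$. Say that $M$ *errs on $i$* if $s_i=1$ and $e_i\notin A$, or if $s_i=-1$ and $e_i\in A$. We have $\Pr[e_i]\ge\gamma(1-2.5k\gamma)=3/(32k)$. So if $M$ errs on at least $k/8$ buyers, its loss against the mechanism above is at least
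$$0.05\,\beta\cdot\frac3{256}>\varepsilon.$$

Finally, draw $s$ uniformly at random. The $\chi^2$-divergence of one sample with $s_i=1$ from one with $s_i=-1$ is at most
$$(2\gamma\beta)^2\Big(\frac1\gamma+\frac83\Big)\le\frac{2\beta^2}k,$$
and this also bounds the Kullback–Leibler divergence. Suppose the algorithm uses at most $k/(16\beta^2)$ samples. By Pinsker's inequality, flipping $s_i$ changes the law of its input by at most $1/4$ in total variation. Its output therefore errs on each $i$ with probability at least $3/8$.

It follows that the output errs on at least $k/8$ buyers with probability at least $2/7>1/4$. This also holds for some fixed $s$, which is a contradiction. ∎

## A Missing Proofs From Section 6

*Proof of Lemma 6.1.* We begin with two facts about $\theta$. For $0\le\psi\le\varphi\le\pi/2$ we have $\sin^2\varphi-\sin^2\psi=\sin(\varphi-\psi)\sin(\varphi+\psi)\ge\sin^2(\varphi-\psi)$. Hence
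$$|\theta(z)-\theta(z')|\le\theta(|z-z'|)\le\tfrac\pi2\sqrt{|z-z'|}. \tag{8}$$
Next, by Jensen's inequality, the divergence between Bernoulli laws satisfies
$$\mathrm{KL}(z'\|z)\ge-2\ln\Big(\sqrt{zz'}+\sqrt{(1-z)(1-z')}\Big)=-2\ln\cos\big(\theta(z')-\theta(z)\big)\ge\big(\theta(z')-\theta(z)\big)^2.$$
By the Chernoff bound, the mean $\hat z$ of $N$ independent Bernoulli$(z)$ variables therefore satisfies
$$\Pr\big[|\theta(\hat z)-\theta(z)|>d\big]\le2e^{-Nd^2}. \tag{9}$$

**The events.** Let $d=\sqrt{\ln(4nN^2)/N}$. Generate each sampled type of agent $i$ as $Q_i$ of an independent uniform variable. Apply (9) to the empirical distribution function of these uniform variables at the points $h/N$, and interpolate using monotonicity and (8). For one agent and one sample, with probability at least $1-1/(2nN)$, the empirical distribution function $G$ of the types satisfies
$$|\theta(G(y))-\theta(F_i(y))|\le d+\frac\pi{2\sqrt N}\qquad\text{for all }y. \tag{10}$$
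The same then holds for left limits. Let $\mathcal E_1$ be the event that (10) holds for all agents in the first sample, and $\mathcal E$ the event that it holds for all agents in both samples. By a union bound, $\Pr[\mathcal E]\ge1-1/N$.

**Part (a).** Let $G_i$ be the empirical distribution function of agent $i$ in the second sample. Then $G_i^-(y)-1/N\le\rho_i(y)\le G_i(y)+1/N$. Since $2d+3\pi/(2\sqrt N)<\Delta$, on $\mathcal E$ the bounds (8) and (10) give
$$\theta(\hat F_i^-(y))-\Delta<\theta(\rho_i(y))<\theta(\hat F_i(y))+\Delta.$$
Thus $S(\theta(\rho_i(y))-\Delta)\le\hat F_i(y)$ and $S(\theta(\rho_i(y))+\Delta)>\hat F_i^-(y)$. By (1), applied to $\hat V_i$, we get $r_i^-(y)\le y\le r_i^+(y)$.

**Part (b).** The pair $(x_i,\xi_{i0})$ and the $N$ pairs $(y_{ih},\xi_{ih})$ are independent, identically distributed and almost surely distinct. So the count in the definition of $\rho_i(x_i)$ is uniform on $\{0,\dots,N\}$, and $\rho_i(x_i)$ is uniform on $(0,1)$. These ranks are independent of each other and of the first sample.

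The angles $\varphi_i=\theta(\rho_i(x_i))$ are therefore independent, with density $\sin2\varphi$ on $[0,\pi/2]$. The profile $(\hat Q_i(S(\varphi_i)))_i$ has law exactly $\hat{\mathbf V}$. It suffices to bound the distance between the laws of $(\varphi_i)_i$ and $(\varphi_i\pm\Delta)_i$.

In one coordinate, the Hellinger affinity of the two laws is
$$\kappa=\int_0^{\pi/2-\Delta}\sqrt{\sin2\varphi\,\sin(2\varphi+2\Delta)}\,d\varphi=\frac12\int_\Delta^{\pi-\Delta}\sqrt{\sin^2\omega-\sin^2\Delta}\,d\omega.$$
The last integrand is at least $\sin\omega-\sin^2\Delta/\sin\omega$. Hence
$$\kappa\ge\cos\Delta-\sin^2\Delta\cdot\ln\cot(\Delta/2)\ge1-\Delta^2\ln(4/\Delta).$$
Affinities multiply over independent coordinates. So the total variation distance is at most $\sqrt{1-\kappa^{2n}}\le\sqrt{2n(1-\kappa)}\le\alpha$.

**Part (c).** Let $H$ be $[a,1]$ or $(a,1]$, and let $P=\Pr[r_i^+(x_i)\in H]$. By (1), $r_i^+(x_i)\in H$ implies $S(\varphi_i+\Delta)\ge1-\hat V_i(H)$. Since $\theta(1-z)=\pi/2-\theta(z)$, this implies
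$$\theta\big(1-\rho_i(x_i)\big)\le\theta(\hat V_i(H))+\Delta.$$
The variable $1-\rho_i(x_i)$ is uniform, so on $\mathcal E_1$,
$$\theta(P)\le\theta(\hat V_i(H))+\Delta\le\theta(V_i(H))+2\Delta.$$
The sine is increasing and $1$-Lipschitz on $[0,\pi/2]$, so $\sqrt P-\sqrt{V_i(H)}\le2\Delta$. If $P\ge V_i(H)$, multiplying by $\sqrt P+\sqrt{V_i(H)}\le2\sqrt P$ gives the claim. Otherwise the claim is trivial.

For $H=[0,a)$, by (1), $r_i^-(x_i)\in H$ implies $S(\varphi_i-\Delta)\le\hat V_i(H)$. Hence $\theta(\rho_i(x_i))\le\theta(\hat V_i(H))+\Delta$, and the rest of the argument is unchanged. ∎
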